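# The Separation-Sufficiency-Accuracy Frontier of a Uniformly Random Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every joint distribution of features, labels and a protected attribute determines which combinations of approximate separation, approximate sufficiency and accuracy are achievable. We ask what the resulting Pareto frontier looks like for a typical distribution. We draw the distribution uniformly at random, with $g\to\infty$ groups, $2\le m\le g$ labels and $n$ feature values, where $n/(gm)$ lies between two fixed positive powers of $g$. All three quantities are measured by mutual information. We prove that the rescaled frontier has an explicit limit, governed by two parameters and obtained by reverse water-filling on the Marchenko–Pastur law. The limit reveals an obstacle that is invisible with few labels: a sufficient predictor retains at most about a fraction $1-(gm/n)^{2/(m-1)}$ of the information that the features carry about the label. This fraction vanishes when $m\gg\log g$. The same obstacle determines when full sufficiency is achievable at all. For $m=g$, the sharp threshold is $n\sim\frac{64}{81\pi^2}\,g^5/\log^2 g$.

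**Keywords and phrases** Algorithmic fairness, information theory, separation-sufficiency tradeoff, random matrices

## 1 Introduction

A predictor that informs decisions about people is expected to be both accurate and fair. Two standard criteria of fairness relate its output $R$, computed from data $X$, to a true label $Y$ and a protected attribute $A$.

*Separation* asks that $R$ and $A$ be independent given $Y$, so that people with the same label are treated alike in every group.

*Sufficiency* asks that $Y$ and $A$ be independent given $R$, so that an output means the same thing in every group.

The two criteria usually conflict [8, 13]. Benger and Ligett [4] replace each by a numerical deviation and show that the achievable deviations, together with the accuracy, form a compact convex region. They also show that full sufficiency is achievable if $A\perp Y\mid X$, and unachievable if $I(A;X)<I(A;Y)$.

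These results say little about the shape of the region when neither hypothesis holds. On large alphabets, this is the usual situation. We therefore ask what the tradeoff looks like for a distribution chosen at random.

### 1.1 Our contribution

We take $P(X,Y,A)$ uniformly from the probability simplex, with many groups, at most as many labels as groups, and polynomially many feature values (Definition 2 gives the exact range). For deviations measured by mutual information, we find the limit of the three-way Pareto frontier (Theorem 6). It has three notable features.

First, accuracy and separation pull in the same direction. In suitable units, a separation budget $\xi$ and an accuracy requirement $\zeta<1$ affect sufficiency only through $\min\{\xi,1-\zeta,\frac12\}$.

Second, sufficiency imposes a ceiling on accuracy, which we compute exactly (Corollary 9). With many labels, every sufficient predictor discards almost all the information about the label that the data contains.

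Third, the same ceiling determines how rich the data must be for a sufficient predictor to exist (Corollary 10). With $g$ groups and $g$ labels, each output must satisfy about $g^2$ equations, yet the data needs on the order of $g^5/\log^2g$ values.

### 1.2 Related Work

The closest work is [4], whose definitions we use. Related information-theoretic formulations appear in [11, 12]. More recently, Xu [21] studied the frontier between separation and utility, and Benger and Ligett [5] characterized optimal sufficient binary classifiers that have access to the group. These works treat a given distribution. We know of no published limit law for the frontier.

The smallest deviation from sufficiency is the *intrinsic information* of Maurer and Wolf [15], which arises in key agreement; see [16] for recent progress. Our theorem gives its typical value as a special case. Asking about random instances is inspired by Aubrun, Szarek and Ye [2], who studied when a random quantum state is entangled.

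Several of our tools are borrowed. Gaussian rate-distortion theory and reverse water-filling are classical [9]. Optimizing the covariance of posterior means is familiar from information design [17, 20]. We also use the truncation argument for soft covering [10], Stein's integration by parts [19], and a decomposition into sparse blocks from compressed sensing [6].

## 2 Preliminaries

### 2.1 The Frontier

Let $X,Y,A$ be finite random variables. A *predictor* is a finite random variable $R$ such that $(A,Y)\to X\to R$ is a Markov chain. Following [4], its deviations are $\Delta_{\rm sep}(R)=I(A;R|Y)$ and $\Delta_{\rm suff}(R)=I(A;Y|R)$, and its accuracy is $I(R;Y)$. By the chain rule,
$$\Delta_{\rm sep}(R)=I(A;R)+\Delta_{\rm suff}(R)-I(A;Y).\tag{1}$$

▶ **Definition 1** (The frontier). *With $\min\emptyset=\infty$, let*
$$\Phi^*(\xi,\zeta):=\min\{\Delta_{\rm suff}(R)\mid \Delta_{\rm sep}(R)\le\xi,\ I(R;Y)\ge\zeta\}.$$

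The minimum is attained by [4, Lemma 10]. The proof of that lemma writes all three quantities as averages of continuous functions of $P(X|r)$. Hence any triple attained with a continuous output is also attained by a finite predictor, and we may use continuous outputs in constructions.

### 2.2 Notation

We write $n=|\mathcal X|$, $g=|\mathcal A|$, $m=|\mathcal Y|$, $k=m-1$, $D=gm$ and $\Lambda=\log(n/D)$. Logarithms are natural. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices. The all-ones vector is $\mathbf 1$, and $J$ is the all-ones $g\times m$ matrix.

Limits are taken as $g\to\infty$, and *whp* means with probability tending to one. Asymptotic bounds on random quantities hold whp. A quantity is *negligible* if it is $O((\log g)^{-p})$ for every fixed $p$. Negligibility is preserved by roots and by polylogarithmic factors.

If $P,Q$ are distributions on $d$ points whose probabilities are uniformly $(1+o(1))/d$, Taylor expansion gives
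$$\mathrm{KL}(P\|Q)=(1+o(1))\tfrac d2\|P-Q\|^2.\tag{2}$$

## 3 A Random Distribution

### 3.1 The Model

▶ **Definition 2** (The random model). *The distribution $P(X,Y,A)$ is uniform on the probability simplex, where $2\le m\le g$ and $g^{c_0}\le n/D\le g^{1/c_0}$ for a fixed $c_0>0$. We put*
$$\lambda:=1-(D/n)^{2/k},\qquad \rho_g:=\lambda\sqrt{\frac{n}{gD}},$$
*and assume that $m/g\to\gamma\in[0,1]$ and $\rho_g\to\rho\in[0,\infty]$.*

All results below concern this model. Note that $\Lambda=\Theta(\log g)$, that $k\lambda\le2\Lambda$, and that $k\lambda$ is bounded away from zero.

Under the uniform law, $P(A,Y)$ is Dirichlet with all parameters $n$. The conditionals $P(X|a,y)$ are uniform on their simplex, and are independent of one another and of $P(A,Y)$. We can therefore generate the model as follows. Let $\bar M=D\cdot P(A,Y)$, viewed as a $g\times m$ matrix. Independently, let $W_1,\dots,W_n$ be matrices of independent mean-one exponentials, with average $\bar W$. Let $T$ be the entrywise ratio $\bar M/\bar W$, and set
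$$M_x=T\odot W_x,\qquad P(x,a,y)=\frac{M_x(a,y)}{nD},$$
where $\odot$ is the entrywise product.

Decompose $\bar M$ orthogonally as
$$\bar M=J+\bar\alpha\mathbf 1^\top+\mathbf 1\bar\beta^\top+C,\qquad C=\sqrt{g/n}\;U\operatorname{diag}(\sigma_1,\dots,\sigma_k)V^\top.$$
Here $\bar\alpha,\bar\beta\perp\mathbf 1$, the rows and columns of $C$ sum to zero, and the second formula is a singular value decomposition. The columns of $U$ and $V$ are orthogonal to $\mathbf 1$.

Let $\sigma\ge0$ be a random variable whose square has the Marchenko–Pastur density
$$\frac{\sqrt{(v_+-v)(v-v_-)}}{2\pi\gamma v}\quad\text{on }[v_-,v_+],\qquad v_\pm=(1\pm\sqrt\gamma)^2.$$
If $\gamma=0$, let $\sigma\equiv1$. In all cases $\mathbb E\sigma^2=1$. We write $\kappa=\mathbb E\sigma$, which is $1$ for $\gamma=0$ and $8/(3\pi)$ for $\gamma=1$.

▶ **Lemma 3** (Typical distributions). *The following hold whp.*

1. *$\|\bar M-J\|$, $\|T-J\|$ and $\max_x\|M_x-W_x\|$ are negligible. Uniformly in $x$, the entries of $W_x$ and $M_x$ are $O(\log g)$, and the columns of $M_x$ have average $1+o(1)$.*
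2. *The empirical law of the $\sigma_i$ converges to the law of $\sigma$, and $\max_i\sigma_i=O(1)$. If $\gamma=0$, then $\max_i|\sigma_i-1|=o(1)$.*
3. *Every row of $U$ satisfies $\|U_a\|^2\le m/\sqrt g$.*
4. *Every matrix $H$ satisfies $\frac1n\sum_x|\langle H,M_x\rangle|\ge\|H\|/5$.*

The proof is in Appendix A.

### 3.2 Predictors as Families of Matrices

For a predictor $R$, define
$$q(r)=\frac1n\sum_xP(r|x),\qquad u_r(x)=\frac{P(r|x)}{nq(r)},\qquad \Pi_r=\sum_xu_r(x)M_x.$$
Then $u_r$ is a probability vector, $\mathbb E_qu_r=\mathbf 1/n$, and $P(r,a,y)=q(r)\Pi_r(a,y)/D$.

Let $\mu_r$ be the average entry of $\Pi_r$. By Lemma 3, $\mu_r=1+o(1)$ uniformly. Write $P(A|r)=(\mathbf 1+\alpha_r)/g$ and $P(Y|r)=(\mathbf 1+\beta_r)/m$, and set
$$\Pi_r^\circ=\mu_r(\mathbf 1+\alpha_r)(\mathbf 1+\beta_r)^\top,\qquad E_r=\Pi_r-\Pi_r^\circ.$$
Sufficiency means that every $E_r$ vanishes. Averaging over $r$ and centering the rows and columns gives
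$$\mathbb E_qE_r=C-\mathbb E_q[\mu_r\alpha_r\beta_r^\top].\tag{3}$$
Thus a sufficient predictor must reproduce $C$ through correlated changes in the posteriors of $A$ and $Y$. We use the following coordinates to track these changes.

▶ **Definition 4** (Frames). *A* frame *of dimension $d\le2k$ is a linear isometry $B:\mathbb R^d\to\mathbb R^{g\times m}$, determined by $\bar M$, such that $B^*J=0$ and each of its $D$ rows satisfies $\|B_j\|^2\le2/\sqrt g$.*

By Lemma 3, whp the maps
$$B_tz=\sqrt{t/m}\,(Uz)\mathbf 1^\top+\sqrt{(1-t)/g}\;\mathbf 1(Vz)^\top,\qquad 0\le t\le1,$$
are frames of dimension $k$, and $(z,z')\mapsto B_1z+B_0z'$ is a frame of dimension $2k$. We put
$$\phi_r=B_1^*\Pi_r=\mu_r\sqrt m\,U^\top\alpha_r,\qquad \psi_r=B_0^*\Pi_r=\mu_r\sqrt g\,V^\top\beta_r.$$

A quadratic form in independent standardized variables with bounded fourth moments has variance at most a constant times the squared norm of its matrix. Since a frame is independent of the $W_x$, Chebyshev's inequality shows that
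$$\frac1n\sum_x\|B^*W_x\|^2-d\quad\text{is negligible.}\tag{4}$$

▶ **Lemma 5** (The basic scales). *Whp, uniformly over predictors,*
$$2D\,I(R;Y)=(1+o(1))\,\mathbb E_q\|\psi_r\|^2+o(1).$$
*Moreover, $I(X;Y)\sim k/(2D)$ and $I(A;Y)\sim kg/(2Dn)$.*

**Proof.** We have $I(R;Y)=\sum_rP(r)\,\mathrm{KL}(P(Y|r)\|\mathrm{unif})-\mathrm{KL}(P(Y)\|\mathrm{unif})$. The last term is $o(1/D)$ by Lemma 3. The same lemma gives $\|\beta_r\|_\infty=o(1)$. Since the columns of $V$ span $\mathbf 1^\perp$, (2) proves the first claim. Taking $R=X$ and using (4) proves the second.

For the third, (2) gives $2D\,I(A;Y)\sim\|C-\bar\alpha\bar\beta^\top\|^2$. Here $\|C\|^2\sim kg/n\ge D/(2n)$. Also $\|\bar\alpha\bar\beta^\top\|\le\|\bar M-J\|^2/\sqrt D$, whose expectation is at most $\sqrt D/n$. This term is therefore $o(\|C\|)$ whp. ◀

## 4 Main Results

Our question can now be stated precisely:

*How does $\Phi^*$ behave for a distribution drawn from the random model?*

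### 4.1 The Limiting Frontier

For $w\in[0,\infty]$, let $\ell(w)$ be the least $\ell\ge0$ with $\mathbb E(\sigma-\ell)_+\le w$, and define
$$\Omega(w):=\mathbb E\min\{\sigma,\ell(w)\}^2.$$
This function decreases continuously from $\Omega(0)=1$ to $\Omega(\kappa)=0$, and vanishes thereafter. If $m=o(g)$, it is simply $(1-w)_+^2$. We measure separation and accuracy in units of
$$\upsilon:=\lambda\,I(X;Y)\sim\frac{k\lambda}{2D}.$$

▶ **Theorem 6** (The limiting frontier). *In the model of Definition 2, fix $\xi\in(0,\infty]$ and $\zeta\ge0$.*

1. *If $\zeta<1$, put $t=\min\{\xi,1-\zeta,\frac12\}$ and $w=\rho\sqrt{t(1-t)}$. Then*
$$\frac{\Phi^*(\xi\upsilon,\zeta\upsilon)}{I(A;Y)}\longrightarrow\Omega(w)\quad\text{in probability.}$$
*If moreover $w>\kappa$, then whp $\Phi^*(\xi\upsilon,\zeta\upsilon)$ is exactly zero.*
2. *If $\zeta>1$, the same ratio tends to infinity in probability.*

Informally, a nearly sufficient output must pool roughly $D$ feature values or more, so that their accidental correlations cancel. It can then carry only about $\Lambda=\log(n/D)$ nats about $X$. At this rate, one can recover a fraction $\lambda$ of the variance of a $k$-dimensional Gaussian. The predictor gives a share $t$ of this variance to $A$ and the rest to $Y$, creating a covariance proportional to $\sqrt{t(1-t)}$. By (3), this covariance is best spent on the largest singular values of $C$.

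The proof rests on two propositions, which are proved in Appendices B and C.

▶ **Proposition 7** (Limits on nearly sufficient predictors). *Fix $K>0$ and let $B$ be a frame of dimension $d$. Whp, uniformly over predictors with $\Delta_{\rm suff}(R)\le K\,I(A;Y)$,*

1. $\mathbb E_q\|B^*\Pi_r\|^2\le(1+o(1))\,d\,(1-e^{-2\Lambda/d})$;
2. $2D\,I(A;R)\ge(1-o(1))\,\mathbb E_q\|\phi_r\|^2-o(1)$;
3. $2D\,\Delta_{\rm suff}(R)\ge(1-o(1))\,\|\mathbb E_qE_r\|^2$.

▶ **Proposition 8** (Realizing prescribed posteriors). *Fix $c>0$. Let $B$ be a frame of dimension $k$, and let $\nu_1,\dots,\nu_k\in[0,1-c]$ be determined by $\bar M$, with*
$$\max_i\nu_i=O(\Lambda/k),\qquad -\tfrac12\sum_i\log(1-\nu_i)\le(1-c)\Lambda.\tag{5}$$
*Whp there is a random vector $z$ with mean zero, covariance $\operatorname{diag}(\nu)$ and $\|z\|=O(\Lambda)$ that has the following property. Suppose $\Pi$ is a matrix-valued function of $z$ and an independent coin, $\mathbb E\Pi=\bar M$, and $\|\Pi-J-Bz\|=o(1)$ uniformly. Then some predictor, possibly with continuous output, has joint law $q(dr)\Pi_r(a,y)/D$, where $q$ is a probability measure under which $\Pi_r$ is distributed as $\Pi$.*

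**Proof of Theorem 6.** *Lower bounds.* Fix $K\ge1$. Consider a predictor with $\Delta_{\rm suff}\le K\,I(A;Y)$, $\Delta_{\rm sep}\le\xi\upsilon$ and $I(R;Y)\ge\zeta\upsilon$. Define
$$v_A=\frac{\mathbb E_q\|\phi_r\|^2}{k\lambda},\qquad v_Y=\frac{\mathbb E_q\|\psi_r\|^2}{k\lambda},\qquad v_{AY}=\frac{\mathbb E_q\langle\phi_r,\psi_r\rangle}{k\lambda}.$$
Proposition 7(1) gives $v_A,v_Y\le1+o(1)$, and Lemma 5 gives $v_Y\ge\zeta-o(1)$. So for $\zeta>1$ no such predictor exists whp. As $K$ is arbitrary, part 2 follows.

Now let $\zeta<1$. We may assume $\rho<\infty$, since otherwise $\Omega(w)=0$. As $I(A;Y)=o(\upsilon)$, (1) and Proposition 7(2) give $v_A\le\xi+o(1)$. Put
$$h_i=\sqrt{n/(gD)}\;\mathbb E_q[\phi_{r,i}\psi_{r,i}/\mu_r].$$
By (3), the $i$-th diagonal entry of $U^\top(\mathbb E_qE_r)V$ is $\sqrt{g/n}\,(\sigma_i-h_i)$. Proposition 7(3) and Lemma 5 therefore give
$$\frac{\Delta_{\rm suff}(R)}{I(A;Y)}\ge(1-o(1))\,\frac1k\sum_i(\sigma_i-h_i)^2.\tag{6}$$
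We also need an elementary fact. If $v,v'\ge0$ satisfy $v\le\xi$, $v'\ge\zeta$ and $v+v'\le1$, then $vv'\le v(1-v)\le t(1-t)$.

Suppose $\gamma>0$, so that $k\lambda\sim2\Lambda$. Proposition 7(1) for the frame of dimension $2k$ gives $v_A+v_Y\le1+o(1)$. By Cauchy–Schwarz and the fact above,
$$\frac1k\sum_i|h_i|\le(1+o(1))\rho_g\sqrt{v_Av_Y}\le w+o(1).$$
Let $\ell=\ell(w)$ and $e_i=\min\{\sigma_i,\ell\}$. Then
$$(\sigma_i-h_i)^2\ge2e_i(\sigma_i-h_i)-e_i^2\ge e_i^2+2\ell\big((\sigma_i-\ell)_+-|h_i|\big).$$
Averaging and using Lemma 3(2), the right side of (6) is at least $\Omega(w)-o(1)$.

Suppose $\gamma=0$. Apply Proposition 7(1) to $B_\tau$ for $\tau$ in arbitrarily fine fixed grids. It shows that the quadratic form of $\begin{pmatrix}v_A&v_{AY}\\v_{AY}&v_Y\end{pmatrix}$ is at most $1+o(1)$ on nonnegative unit vectors. If $v_{AY}>0$, this bounds the largest eigenvalue. Replacing $v_A$ by $v=v_{AY}^2/v_Y\le v_A$ gives a smaller matrix of rank one, so $v+v_Y\le1+o(1)$. Whatever the sign of $v_{AY}$, we conclude that $v_{AY}\le\sqrt{t(1-t)}+o(1)$, and hence $\frac1k\sum_ih_i\le w+o(1)$. By Jensen's inequality, the right side of (6) is at least $(1-w)_+^2-o(1)$.

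Since $\Omega\le1\le K$, the lower bound in part 1 holds for all predictors.

*A family of predictors.* Take $\tau\in[0,1]$ and $\nu$ as in Proposition 8, and use the frame $B_\tau$. Let $\omega$ be uniform on $\{0,2\}$ and independent of $z$. Set
$$\alpha=\omega\bar\alpha+\sqrt{\tau/m}\,Uz,\qquad \beta=(2-\omega)\bar\beta+\sqrt{(1-\tau)/g}\,Vz,$$
$$\Pi=(\mathbf 1+\alpha)(\mathbf 1+\beta)^\top+C_0,\qquad C_0=C-\sqrt{\tau(1-\tau)/D}\;U\operatorname{diag}(\nu)V^\top.$$
Since $\omega(2-\omega)=0$, we have $C_0=C-\mathbb E\alpha\beta^\top$ and $\mathbb E\Pi=\bar M$. Also $\|\alpha\beta^\top\|=O(\Lambda^2/\sqrt D)$, so Lemma 3 gives $\|\Pi-J-B_\tau z\|=o(1)$. Proposition 8 thus provides a predictor whose posteriors on $(A,Y)$ are $\Pi/D$.

The rows and columns of $C_0$ sum to zero, and the entries of $\alpha,\beta,C_0$ are uniformly $o(1)$. Writing $\bar\nu=\sum_i\nu_i/(k\lambda)$, we obtain from (2) that
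$$\frac{I(A;R)}{\upsilon}=\tau\bar\nu+o(1),\quad \frac{I(R;Y)}{\upsilon}=(1-\tau)\bar\nu+o(1),\quad \Delta_{\rm suff}(R)=(1+o(1))\frac{\|C_0\|^2}{2D}.\tag{7}$$

*Choice of parameters.* Suppose $w>0$. Choose $\ell'\ge0$ arbitrarily close to $\ell(w)$ with $0<\mathbb E(\sigma-\ell')_+<w$, taking $\ell'=0$ if $w>\kappa$. Then fix $t'<t$ and $\delta>0$ with
$$(1-\delta)(1-t')>\zeta,\qquad (1-\delta)\rho\sqrt{t'(1-t')}>\mathbb E(\sigma-\ell')_+.$$
Let $h_i=(\sigma_i-\ell')_+$, with average $\bar h$, and put $\nu_i=(1-\delta)\lambda h_i/\bar h$. Whp there is $\tau\in[0,t']$ with $(1-\delta)\rho_g\sqrt{\tau(1-\tau)}=\bar h$.

These $\nu_i$ satisfy the hypotheses of Proposition 8. If $\gamma=0$, then $\nu_i\le(1-\delta/2)\lambda$, and (5) follows from convexity and the identity $-\frac k2\log(1-\lambda)=\Lambda$. If $\gamma>0$, then $\max_i\nu_i=O(\lambda)=o(1)$, and the sum in (5) is asymptotic to $(1-\delta)k\lambda/2\le(1-\delta)\Lambda$.

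With these choices, $\bar\nu=1-\delta$ and $C_0=\sqrt{g/n}\,U\operatorname{diag}(\min\{\sigma_i,\ell'\})V^\top$. By (1) and (7), the predictor meets both constraints whp, and
$$\Delta_{\rm suff}(R)/I(A;Y)\to\mathbb E\min\{\sigma,\ell'\}^2.$$
Letting $\ell'\to\ell(w)$ proves the upper bound. If $w>\kappa$, then $C_0=0$ and sufficiency is exact.

Finally, if $w=0$, take $\tau=0$ and $\nu_i=(1-\delta)\lambda$ with $1-\delta>\zeta$. Then $C_0=C$, and the ratio tends to $1=\Omega(0)$. ◀

### 4.2 With Many Labels, Sufficiency Costs Almost All the Accuracy

▶ **Corollary 9.** *In the model of Definition 2, fix $K>0$. Whp every predictor with $\Delta_{\rm suff}(R)\le K\,I(A;Y)$ satisfies*
$$I(R;Y)\le(1+o(1))\Big(1-(gm/n)^{2/(m-1)}\Big)I(X;Y).$$
*If $m/\log g\to\infty$, the right side is $o(I(X;Y))$. If $\rho>2\kappa$, then whp the best accuracy of a fully sufficient predictor is*
$$\left(\frac{1+\sqrt{1-4\kappa^2/\rho^2}}2+o(1)\right)\lambda\,I(X;Y).$$

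**Proof.** The first claim is Theorem 6(2) with $\xi=\infty$. The second follows from $\lambda\le2\Lambda/k$. For the third, take $\xi=\infty$ and $\frac12\le\zeta<1$ in Theorem 6(1). The frontier is whp zero if $\rho\sqrt{\zeta(1-\zeta)}>\kappa$, and whp positive if the reverse strict inequality holds. Solving for $\zeta$, and using the first claim when $\rho=\infty$, gives the formula. ◀

A constant predictor has $\Delta_{\rm suff}=I(A;Y)$. The ceiling therefore applies even to predictors that are only required to be as close to sufficiency as a constant is.

### 4.3 How Rich the Data Must Be

▶ **Corollary 10.** *In the model of Definition 2, a fully sufficient predictor exists whp if $\rho>2\kappa$, and whp none exists if $\rho<2\kappa$. In particular, suppose $m/\log g\to\infty$, fix $\varepsilon>0$, and put*
$$n^*=\frac{\kappa^2g^2m^3}{\log^2(gm^2)}.$$
*Then full sufficiency is whp achievable if $n\ge(1+\varepsilon)n^*$, and whp unachievable if $n\le(1-\varepsilon)n^*$.*

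**Proof.** Apply Theorem 6 with $\xi=\infty$ and $\zeta=0$, so that $w=\rho/2$. If $n\sim c\,n^*$, then $\Lambda\sim\log(gm^2)$ and $\lambda\sim2\Lambda/m$, which gives $\rho=2\kappa\sqrt c$. Since $\rho_g$ increases with $n$, the claim follows. ◀

For $m=g$, this gives $n^*=\frac{64}{81\pi^2}g^5/\log^2g$. At the other extreme, if $m=o(\log g)$, then $\lambda\to1$, the ceiling disappears, and the threshold is $4mg^2$.

Neither criterion of [4] detects this transition. Almost surely $A\not\perp Y\mid X$. On the other hand, (7) with $\tau=\frac12$ and $\nu_i=\lambda/2$, together with data processing, shows that whp $I(A;X)\ge\upsilon/5\gg I(A;Y)$ on both sides of the threshold.

## 5 Discussion

For a random distribution in our range, the three-way tradeoff reduces to one choice: how to divide a fixed budget of posterior variance between the label and the protected attribute. Accuracy and separation both favor the label, while sufficiency favors an even split.

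The model is a baseline and does not describe real populations. Its dependencies are weak and unstructured, and our deviations are measured relative to their natural small scales. It would be interesting to know which structural assumptions remove the accuracy ceiling. We also leave open the case $m>g$, other $f$-divergences, the boundary values $\xi=0$ and $\zeta=1$, and exact achievability when $w=\kappa$.

## A Details for the Proof of Lemma 3

The appendices use the following published facts. Recall that linear images of independent exponential and Gaussian variables are log-concave. The constant $K_0$ is universal.

- **(F1)** A log-concave variable of variance one has density at most $1$, and exponential tails about its mean with universal constants [14].
- **(F2)** For every $p\ge2$, the $L^p$ norm of a polynomial of degree at most two in a log-concave vector is at most a constant, depending only on $p$, times its $L^2$ norm [7].
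- **(F3)** If a vector has independent coordinates with densities at most $b$, its orthogonal projection onto any $d$-dimensional subspace has density at most $(K_0b)^d$ [18].
- **(F4)** For $g\ge k$ independent centered log-concave vectors in $\mathbb R^k$ with identity covariance, the empirical second-moment matrix is within $K_0\sqrt{k/g}$ of the identity in operator norm, with probability at least $1-2e^{-\sqrt k/K_0}$ [1].
- **(F5)** If a $g\times m$ matrix $G$ has independent standardized entries with uniformly bounded fourth moments, and $m/g\to\gamma\in(0,1]$, then the empirical spectrum of $G^\top G/g$ converges in probability to the Marchenko–Pastur law [3, Chapter 3].

By passing to subsequences, we may assume that $k$ is constant or tends to infinity, and that $m<\sqrt g$ holds always or never.

*Part 1.* We can generate $\bar M$ by dividing an independent copy $W^0$ of $\bar W$ by its average entry. Since $\mathbb E\|\bar W-J\|^2=D/n$, the norms of $\bar W-J$, $\bar M-J$ and $T-J$ are negligible. There are polynomially many entries, so exponential tail bounds show that all entries of the $W_x$ are $O(\log g)$ and all their column averages are $1+o(1)$. The remaining claims follow from $M_x=T\odot W_x$.

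*Part 2.* The matrix $G=\sqrt n(W^0-J)$ has independent standardized log-concave entries. Up to a factor $1+o(1)$, the matrix $\sqrt n\,C$ is $G$ with its rows and columns centered. Project the rows of $G$ onto $\mathbf 1^\perp$. The $\sigma_i^2$ are then, up to a factor $1+o(1)$, the eigenvalues of the empirical covariance of $g$ independent isotropic log-concave vectors in $\mathbb R^k$. Their empirical mean has expected squared norm $k/g$, and subtracting it can only lower the eigenvalues. Thus (F4), or the law of large numbers for constant $k$, proves the claims about the maxima. For $\gamma>0$, apply (F5), since centering is a perturbation of bounded rank.

*Part 3.* If $m\ge\sqrt g$, use $\|U_a\|\le1$. Otherwise $\min_i\sigma_i\ge\frac12$ whp, and by (F1) all entries of $\sqrt n\,C$ are $O(\log g)$. Hence $\|U_a\|\le2\sqrt{n/g}\,\|C_a\|=O(\sqrt{m/g}\,\log g)$, which suffices.

*Part 4.* For unit $H$, (F1) gives $\mathbb E|\langle H,W_x\rangle|\ge\frac14$. By the symmetrization and contraction inequalities, the expected largest deviation of the empirical average, over all unit $H$, is at most $4\sqrt{\mathbb E\|W_x\|^2/n}=4\sqrt{2D/n}=o(1)$. Part 1 lets us replace $W_x$ by $M_x$. ◀

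## B Nearly Sufficient Predictors Carry Little Information

Write $\dot W_x=W_x-J$ and $\dot W(v)=\sum_xv_x\dot W_x$. A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates.

▶ **Lemma 11.** *Let $B:\mathbb R^d\to\mathbb R^{g\times m}$ be an isometry independent of the $W_x$, and let $1\le s\le n$. Whp every $s$-sparse $v$ satisfies $\|B^*\dot W(v)\|\le(\log g)^2\sqrt{d+s}\,\|v\|$.*

**Proof.** Condition on all entries being at most $K_1\log g$, with $K_1$ a large constant. This event holds whp, preserves independence, and changes each mean by at most $1/(nD)$. For fixed unit vectors $\theta$ and $v$, Hoeffding's inequality gives
$$\Pr[\langle B\theta,\dot W(v)\rangle>1+y]\le\exp\big(-2y^2/(K_1\log g)^2\big).$$
Take a union bound over supports and over $\frac14$-nets for $\theta$ and $v$. There are at most $9^d(9n)^s$ choices, so $y=O((\log g)^{3/2}\sqrt{d+s})$ suffices. Passing from the nets to the spheres costs a factor of two. ◀

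▶ **Lemma 12** (Nearly independent posteriors pool many values). *Let $L=(\log g)^6$. For a probability vector $u$, let $\operatorname{dist}(u)$ be the distance from $J+\dot W(u)$ to the matrices of rank at most one. Whp, for every $u$,*
$$\sqrt D\,\|u\|+\|\dot W(u)\|\le L\,(1+\operatorname{dist}(u)).$$

**Proof.** Let $s=\lfloor D/\log^2g\rfloor$. By Lemma 11, every $s$-sparse $v$ satisfies
$$\|\dot W(v)\|\le2(\log g)^2\sqrt D\,\|v\|.\tag{8}$$
Fix an $s$-sparse $v$ with $D^{-1/2}\le\|v\|\le1$, and a unit vector $b\in\mathbb R^m$. The entries of $J+\dot W(v)$ are independent, with densities at most $1/\|v\|$ by (F1). Right multiplication by $I-bb^\top$ is an orthogonal projection of rank $gk\ge D/2$. By (F3) and the formula for the volume of a ball, a small constant $c>0$ satisfies
$$\Pr\Big[\|(J+\dot W(v))(I-bb^\top)\|\le2c\sqrt D\,\|v\|\Big]\le e^{-D}.$$
A $g^{-3}$-net of the pairs $(v,b)$, built separately for each support, has $e^{O((s+m)\log g)}=e^{o(D)}$ points. By (8), moving to the nearest net point changes both sides of the inner inequality by $o(1)$. Minimizing over $b$, we find that whp, for all such $v$, the matrix $J+\dot W(v)$ is at distance at least $c\sqrt D\|v\|$ from the matrices of rank at most one.

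Now sort the coordinates of $u$ in decreasing order and cut them into blocks of size $s$. Let $v$ be the first block. Each later block has norm at most $s^{-1/2}$ times the total mass of its predecessor, so these norms sum to at most $s^{-1/2}$. Thus $\sqrt D\|u-v\|=O(\log g)$, and $\|\dot W(u-v)\|=O(\log^3g)$ by (8). The previous paragraph now gives $\sqrt D\|v\|=O(\operatorname{dist}(u)+\log^3g)$, a bound that is trivial if $\|v\|<D^{-1/2}$. Applying (8) to $v$ completes the proof. ◀

**Proof of Proposition 7.** The entries of $\Pi_r$ and $\Pi_r^\circ$ are $O(\log g)$. Since KL divergence dominates squared Hellinger distance,
$$D\,\Delta_{\rm suff}(R)\ge\mathbb E_q\sum_j\Big(\sqrt{\Pi_{r,j}}-\sqrt{\Pi^\circ_{r,j}}\Big)^2\ge\frac{\mathbb E_q\|E_r\|^2}{O(\log g)}.$$
The left side is $O(D/n)$, so $\mathbb E_q\|E_r\|^2$ is negligible.

Call $r$ *good* if $\|E_r\|\le1$. By Lemma 3, $\Pi_r$ differs negligibly from $J+\dot W(u_r)$. Lemma 12 therefore gives
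$$\sqrt D\,\|u_r\|+\|\dot W(u_r)\|\le3L\max\{1,\|E_r\|\}.\tag{9}$$
In particular, the outputs that are not good contribute negligibly to $\mathbb E_q\|\dot W(u_r)\|^2$.

*Part 3.* By data processing, $\Delta_{\rm suff}(R)\ge\mathrm{KL}\big(\bar M/D\,\big\|\,\mathbb E_q\Pi_r^\circ/D\big)$. Since $\mathbb E_q\Pi_r^\circ=\bar M-\mathbb E_qE_r$, (2) applies and gives the claim.

*Part 2.* For good $r$, let $h=UU^\top\alpha_r$. By (9) and Lemma 3(3), $\|h\|_\infty=o(1)$. The inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Ph-\mathbb E_Q(e^h-1)$ gives
$$\mathrm{KL}(P(A|r)\|\mathrm{unif})\ge(1-o(1))\frac{\|h\|^2}{2g}=(1-o(1))\frac{\|\phi_r\|^2}{2D}.$$
Average over $r$ and subtract $\mathrm{KL}(P(A)\|\mathrm{unif})=o(1/D)$.

*Part 1.* Put
$$Z_x=B^*\dot W_x,\qquad \theta_r=\sum_xu_r(x)Z_x,\qquad \mathrm{var}_r=\sum_xu_r(x)\|Z_x-\theta_r\|^2.$$
It suffices to bound $\Theta=\mathbb E_q\|\theta_r\|^2$. By (4),
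$$\Theta+\mathbb E_q\mathrm{var}_r=d+o(1).\tag{10}$$
Fix $\varepsilon>0$ and let $\lambda_d=1-e^{-2\Lambda/d}$. If $(1+2\varepsilon)\lambda_d\ge1$, then (10) already gives $\Theta\le(1+3\varepsilon)d\lambda_d$. Otherwise, define $b$ by $b/(1+b)=(1+\varepsilon)\lambda_d$. Then $b=O(1)$ and $bd=O(\Lambda)$. By convexity,
$$\tfrac d2\log(1+b)\ge(1+\varepsilon)\Lambda.\tag{11}$$
For $\|\theta\|\le3L$, define
$$F_\theta(z)=\langle\theta,z\rangle-\tfrac12\|\theta\|^2-\tfrac b2\|z-\theta\|^2+\tfrac d2\log(1+b).$$

We first show that $\mathbb Ee^{F_\theta(Z_x)}\le2$, conditionally on $\bar M$. Let $G$ be standard Gaussian in $\mathbb R^d$, and put $p=B\theta$ and $h=\sqrt b\,BG$. We have $e^{-b\|y\|^2/2}=\mathbb Ee^{i\sqrt b\langle G,y\rangle}$, and $\mathbb Ee^{v\dot W_{x,j}}=e^{-v}/(1-v)$ for $\operatorname{Re}v<1$. Taking absolute values inside the expectation over $G$,
$$\mathbb Ee^{\langle\theta,Z_x\rangle-b\|Z_x-\theta\|^2/2}\le\prod_j\frac{e^{-p_j}}{1-p_j}\cdot\mathbb E\prod_j\Big(1+\frac{h_j^2}{(1-p_j)^2}\Big)^{-1/2}.$$
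The bound on the rows of $B$ makes $\|p\|_\infty$ negligible, so the first product is $e^{\|\theta\|^2/2+o(1)}$. It also gives $\|h\|_\infty\le g^{-1/8}$, except with probability smaller than any power of $1/g$. That exceptional probability is $o((1+b)^{-d/2})$, and the second product never exceeds one. When $\|h\|_\infty\le g^{-1/8}$, the second product is at most $e^{-(1-\eta)b\|G\|^2/2}$ for a negligible $\eta$. The expectation of this bound is $(1+(1-\eta)b)^{-d/2}\sim(1+b)^{-d/2}$. This proves $\mathbb Ee^{F_\theta(Z_x)}\le2$.

Let $\mathcal B_\theta=\{x:F_\theta(Z_x)>(1+\varepsilon/2)\Lambda\}$. Its size is binomial, with mean at most $2De^{-\varepsilon\Lambda/2}$. Choose a constant $c\in(0,\frac12)$ so small that this mean is $o(s)$ for $s=\lceil Dg^{-c}\rceil$. Then $\Pr[|\mathcal B_\theta|>s]\le e^{-s}$. A $g^{-3}$-net of the ball $\|\theta\|\le3L$ has $e^{O(d\log g)}=e^{o(s)}$ points. So whp $|\mathcal B_\theta|\le s$ throughout the net.

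Take a good $r$ and a net point $\theta$ nearest to $\theta_r$. By Lemma 11,
$$\sum_{x\in\mathcal B_\theta}u_r(x)F_\theta(Z_x)\le\Big(3L(\log g)^2\sqrt{d+s}+O(\Lambda)\sqrt s\Big)\|u_r\|,$$
which is negligible by (9). Replacing $\theta$ by $\theta_r$ changes each $F_\theta(Z_x)$ by $o(1)$, since $\|Z_x\|=O(g\log g)$. Therefore
$$\tfrac12\|\theta_r\|^2-\tfrac b2\mathrm{var}_r+\tfrac d2\log(1+b)=\sum_xu_r(x)F_{\theta_r}(Z_x)\le(1+\varepsilon/2)\Lambda+o(1).$$
By (11), every good output has $\|\theta_r\|^2\le b\,\mathrm{var}_r$. Averaging and using (10) gives $\Theta\le b(d-\Theta)+o(1)$, that is, $\Theta\le(1+\varepsilon)d\lambda_d+o(1)$. Since $d\lambda_d$ is bounded away from zero and $\varepsilon$ is arbitrary, part 1 follows. ◀

## C Constructing the Predictors

We first show that approximate posteriors can be corrected exactly. For $h\in\mathbb R^n$, write $\mathsf M(h)=\frac1n\sum_xh_xM_x$.

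▶ **Lemma 13** (Exact correction). *Assume the conclusion of Lemma 3(4). Let $q$ be a probability measure on outputs. Suppose that vectors $K_r\in\mathbb R^n_{\ge0}$, matrices $\Pi_r$ and a fixed matrix $M_0$ satisfy*
$$\mathbb E_qK_r\le(1-\delta)\mathbf 1,\qquad \mathbb E_q\Pi_r=\bar M,\qquad \|\Pi_r-\mathsf M(K_r)-M_0\|\le\delta/10\ \text{ for all }r.$$
*Then some predictor has joint law $q(dr)\Pi_r(a,y)/D$.*

**Proof.** Lemma 3(4) bounds the support function of the convex set $\mathsf M([-1,1]^n)$ from below, so this set contains the ball of radius $1/5$. Hence there is $h_r$ with $\|h_r\|_\infty\le\delta/2$ and $\mathsf M(h_r)=\Pi_r-\mathsf M(K_r)-M_0$. Choosing the solution of least Euclidean norm makes $h_r$ measurable. Set
$$K'_r=K_r+h_r+\mathbf 1-\mathbb E_q(K_r+h_r).$$
Then $K'_r\ge0$, $\mathbb E_qK'_r=\mathbf 1$ and $\mathsf M(K'_r)=\Pi_r$. Take $P(dr|x)=K'_r(x)\,q(dr)$. ◀

**Proof of Proposition 8.** Condition on $\bar M$. For a small constant $\delta>0$, let $N=\operatorname{diag}(\nu)/(1-2\delta)^2$. After decreasing $c$, the diagonal entries of $N$ still satisfy the hypotheses of the proposition.

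Let $W$ be a fresh exponential matrix, let $\dot W=W-J$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^k$. Define
$$S=N^{1/2}B^*\dot W+(I-N)^{1/2}G.$$
Then $S$ has mean zero and identity covariance.

*Step 1: the posterior mean is nearly linear.* Put $\Gamma=BN^{1/2}(I-N)^{-1/2}$, with rows $\Gamma_j$, and $S'=(I-N)^{-1/2}S=\Gamma^*\dot W+G$. An exponential variable satisfies $\mathbb E[\dot W_jf(W_j)]=\mathbb E[W_jf'(W_j)]$. Let $f$ now be a smooth compactly supported function of $S'$, and let $\partial_j$ be the derivative along $\Gamma_j$. Using this identity twice, and then Gaussian integration by parts,
$$\mathbb E[\dot W_jf]=\mathbb E[\partial_jf]+\mathbb E[W_j\partial_j^2f]=\mathbb E[\langle\Gamma_j,G\rangle f]+\mathbb E\big[W_j(\langle\Gamma_j,G\rangle^2-\|\Gamma_j\|^2)f\big].$$
Thus $\mathbb E[\dot W|S]=\Gamma\,\mathbb E[G|S]+e$, where $\mathbb E\|e\|^2\le4\sum_j\|\Gamma_j\|^4=O(\Lambda/\sqrt g)$. Substituting $G=S'-\Gamma^*\dot W$ gives $(I+\Gamma\Gamma^*)\,\mathbb E[\dot W|S]=\Gamma S'+e$. Since $(I+\Gamma\Gamma^*)^{-1}\Gamma S'=BN^{1/2}S$,
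$$\mathbb E\big\|\mathbb E[\dot W|S]-BN^{1/2}S\big\|\quad\text{is negligible.}\tag{12}$$

*Step 2: truncation.* Let $p(r|W)$ be the conditional density of $S$, and let $p_0$ be the standard Gaussian density. Define
$$\imath=\log\frac{p(S|W)}{p_0(S)}=-\tfrac12\log\det(I-N)+\tfrac12\big(\|S\|^2-\|G\|^2\big).$$
The last term is a mean-zero quadratic form in $(\dot W,G)$, with variance $O(\operatorname{tr}N)=O(\Lambda)$. By (5), (F2) and Markov's inequality, the event $\mathcal T=\{\imath\le(1-c/2)\Lambda\}$ fails with negligible probability.

For any measurable unit vector $\theta(S)$, let $Q=\langle\theta(S),\dot W\rangle$. Since $e^{-v}/(1-v)\le e^{v^2}$ for $|v|\le\frac12$,
$$\mathbb Ee^{Q/2-\imath}=\int p_0(r)\,\mathbb Ee^{\langle\theta(r),\dot W\rangle/2}\,dr\le e^{1/4}.$$
Hence $\mathbb EQ_+^2=O(1+\mathbb E\imath^2)=O(\Lambda^2)$. Take $\theta(S)$ in the direction of $\mathbb E[\dot W1_{\mathcal T^c}|S]$. Cauchy–Schwarz then shows that $\mathbb E\|\mathbb E[\dot W1_{\mathcal T^c}|S]\|$ is negligible. So is $\mathbb E[\|N^{1/2}S\|1_{\mathcal T^c}]$. Together with (12),
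$$\mathbb E\big\|\mathbb E[(\dot W-BN^{1/2}S)1_{\mathcal T}\mid S]\big\|\quad\text{is negligible.}\tag{13}$$

*Step 3: passing to the $n$ feature values.* Let $\tilde p(r|W)$ equal $p(r|W)$ when $p(r|W)\le e^{(1-c/2)\Lambda}p_0(r)$, and zero otherwise. Put
$$\tilde p(r)=\mathbb E\,\tilde p(r|W),\qquad \widehat W(r)=\frac1n\sum_x\tilde p(r|W_x)W_x.$$
A variance bound and Cauchy–Schwarz give
$$\mathbb E\int\|\widehat W(r)-\mathbb E\widehat W(r)\|\,dr\le\int\sqrt{\frac{e^{(1-c/2)\Lambda}}n\,p_0(r)\,\mathbb E\big[p(r|W)\|W\|^2\big]}\,dr\le\sqrt2\,e^{-c\Lambda/4}.$$
Combining this with (13) and Markov's inequality, there is a negligible $\eta>0$ such that whp
$$\int\big\|\widehat W(r)-\tilde p(r)(J+BN^{1/2}r)\big\|\,dr\le\eta^2.\tag{14}$$
Fix matrices $W_x$ for which this holds. Let $\mathcal G$ be the set of $r$ with
$$\tilde p(r)>0,\qquad \|r\|^2\le k\Lambda,\qquad \big\|\widehat W(r)/\tilde p(r)-J-BN^{1/2}r\big\|\le\eta.$$
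By (14) and (F2), the event $\mathcal E=\mathcal T\cap\{S\in\mathcal G\}$ fails with negligible probability. On $\mathcal G$, (5) gives $\|N^{1/2}r\|=O(\Lambda)$.

*Step 4: exact moments and correction.* Let $q$ be the law of $S$ given $\mathcal E$. Its density is $\tilde p\,1_{\mathcal G}/\Pr[\mathcal E]$. Denote its mean by $\bar r$ and its covariance by $\Sigma$. Unit linear forms in $S$ have bounded fourth moments, so $\|\bar r\|$ and the operator norm of $\Sigma-I$ are negligible. Define
$$z_r=(1-2\delta)N^{1/2}\Sigma^{-1/2}(r-\bar r),\qquad K_r(x)=(1-2\delta)\frac{\tilde p(r|W_x)}{\tilde p(r)}.$$
Under $q$, the vector $z_r$ has mean zero and covariance exactly $\operatorname{diag}(\nu)$. By (5), it differs negligibly from $(1-2\delta)N^{1/2}r$ on $\mathcal G$. Moreover, $\mathbb E_qK_r(x)\le(1-2\delta)/\Pr[\mathcal E]\le1-\delta$.

Finally, $\mathsf M(K_r)=(1-2\delta)\,T\odot\widehat W(r)/\tilde p(r)$. The entries of $\widehat W(r)/\tilde p(r)$ are $O(\Lambda)$ on $\mathcal G$, and $\|T-J\|$ is negligible. Thus $\mathsf M(K_r)$ differs negligibly from $(1-2\delta)J+Bz_r$, uniformly on $\mathcal G$. Given $\Pi$ as in the proposition, append the coin to the output and apply Lemma 13 with $M_0=2\delta J$. ◀
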